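\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage{parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{\Large Separating Clustering from Seasonality in the Heavy-Tailed Fractional Poisson Process: A Sharp Threshold for Efficient Estimation under an Unknown Periodic Time Change}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the fractional Poisson process (FPP), a tail parameter $\beta<1$ signals temporal clustering, but a seasonal event rate can produce the same signal. We determine when the two effects can be separated at no asymptotic cost. We consider $n$ return times of an FPP whose constant tail parameter lies in a compact subinterval of $(0,1)$. The process runs on an unknown clock, which is continuous, strictly increasing and repeats itself every year, but is otherwise arbitrary. Let $L$ be the length of a year on this clock, in units of the Mittag-Leffler scale. We construct a randomized rank-based estimator of $\beta$ that is asymptotically as efficient as if the seasonal cycle were known, uniformly over all clocks with $L=o(n)$. This condition is also necessary. If $L$ may be of order $n$, every estimator loses efficiency, and if $L/n$ may diverge, the minimax mean squared error is no longer of order $1/n$. We also examine the seasonal quantile-based fit of Mendel and Fried when the data come from an inhomogeneous Poisson process. Its population version reports clustering if the intensity falls over the range of the fitted quantiles, and none if it rises.
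\end{abstract}

\section{Introduction}

The fractional Poisson process (FPP) is the renewal process with Mittag-Leffler distributed return times (Laskin, 2003). Its tail parameter $\beta$ measures how strongly the events cluster, and $\beta=1$ gives the Poisson process. Hees et al.\ (2021) obtained the FPP as a limit for threshold exceedances. Blender et al.\ (2015) and Mathieu et al.\ (2023) applied it to extratropical cyclones, using winter data only. Mendel and Fried (2025) moved to a year-round analysis. They let the parameters depend on the day on which a return time begins and fit them by a quantile-based (QB) method. For vorticity extremes over the North Atlantic, they find the strongest clustering in spring and the weakest in summer.

A year-round analysis faces a basic difficulty, since a seasonal rate alone creates a surplus of short and long return times. How much can be learned about clustering if the seasonal cycle is unknown? The same question has been debated for human communication, where Malmgren et al.\ (2008) attribute heavy tails to daily and weekly cycles. Jo et al.\ (2012), building on Anteneodo et al.\ (2010), remove such cycles by rescaling time with the empirical periodic event rate. Their study is empirical, and it shows that the procedure has a limit: when the period reaches the length of the record, all rescaled return times are equal.

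We answer the question for an FPP with constant $\beta<1$ that runs on an arbitrary periodic clock. The answer depends on the ratio $n/L$, where $n$ is the number of return times and $L$ is the length of a year in units of the Mittag-Leffler scale. If all years are laid on top of each other, about $n/L$ events fall into a typical return time. Theorem~\ref{thm} states that $\beta$ can be estimated as efficiently as with a known seasonal cycle, uniformly over the clocks, if and only if this ratio tends to infinity. The divergence may be arbitrarily slow, and the clock need not be differentiable.

The model is a trend-renewal process in the sense of Lindqvist et al.\ (2003). Its Mittag-Leffler version was suggested by Leonenko et al.\ (2017) and studied probabilistically by Maheshwari and Vellaisamy (2016). The closest statistical results known to us are of three kinds. Miura et al.\ (2006) estimate the shape of gamma distributed return times under an unknown rate that is constant on groups of consecutive return times. The efficiency of ranks in fixed transformation and copula models with independent observations is treated by Bickel and Ritov (1997), Hoff et al.\ (2014) and Hoff and Basu (2026). Finally, a growing $L$ leads to an incidental parameter problem, in which $n/L$ acts as the number of observations per nuisance parameter. The higher-order corrections of Waterman and Lindsay (1996) and Bonhomme et al.\ (2024) address such problems, but their guarantees for a fixed order require this number to grow like a power of $n$. To reach the exact threshold, we combine such a correction with unbiased estimators of exponential functions of the return times, and we control the long-range dependence caused by the heavy tails.

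Section~\ref{sec:meth} first shows how seasonality affects the QB fit. It then introduces the model, states the main result and describes the estimator. Section~\ref{sec:appl} relates the results to the analysis of vorticity extremes, and Section~\ref{sec:concl} concludes. All proofs are in the appendix.

\section{Methodology}\label{sec:meth}

We write $F_{\beta,\sigma}(x)=1-E_\beta(-(x/\sigma)^\beta)$, $x>0$, for the Mittag-Leffler distribution function with tail parameter $\beta\in(0,1]$ and scale $\sigma>0$, where $E_\beta(x)=\sum_{k\ge0}x^k/\Gamma(1+\beta k)$. Its density $f_{\beta,\sigma}$ has the Laplace transform $1/(1+(\sigma z)^\beta)$ (Pillai, 1990). Calendar time is measured in years.

\subsection{Quantile-Based Estimation under a Seasonal Rate}

Consider a Poisson process with a positive, continuous and periodic intensity $\lambda$. Fix levels $0<\alpha_1<\dots<\alpha_r<1$ with $r\ge2$, and let $q_1<\dots<q_r$ be the corresponding quantiles of a return time that begins at time $t$. The population version of the QB criterion of Mendel and Fried (2025) on this day is
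\begin{equation}\label{qb}
\sum_{i=1}^r\bigl(\alpha_i-F_{\beta,\sigma}(q_i)\bigr)^2,\qquad(\beta,\sigma)\in(0,1]\times(0,\infty).
\end{equation}

\begin{proposition}\label{prop:qb}
\textup{(a)} If $\lambda$ is strictly decreasing on $[t,t+q_r]$, every minimizer of \eqref{qb} has $\beta<1$.

\textup{(b)} If $\lambda$ is nondecreasing on $[t,t+q_r]$, every minimizer of \eqref{qb} has $\beta=1$.
\end{proposition}

A process without any memory can thus show a seasonal pattern of apparent clustering. The reason is that the scale is frozen on the first day of a return time, while the season moves on during the wait.

\subsection{Fractional Poisson Process with a Seasonal Clock}

A \emph{seasonal clock} is a continuous, strictly increasing function $\Lambda:\mathbb R\to\mathbb R$ with $\Lambda(0)=0$ and $\Lambda(t+1)=\Lambda(t)+L$ for all $t$, where $L=\Lambda(1)$. Let $W_1,W_2,\dots$ be independent with distribution $F_{\beta,1}$, and put $S_i=W_1+\dots+W_i$. We observe the event times
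\[
T_i=\Lambda^{-1}(S_i),\qquad i=0,\dots,n,
\]
and call $S_i$ the operational time of the $i$-th event. If $\Lambda(t)=\int_0^t du/\sigma(u)$, then $\sigma(\cdot)$ is a seasonal scale that acts during the whole wait. For $\beta=1$ we obtain Poisson processes with arbitrary positive periodic intensities, so that a seasonal rate alone does not lower $\beta$.

The \emph{calendar ranks} $\Pi$ consist of the years $\lfloor T_i\rfloor$ and the order of the dates $T_i-\lfloor T_i\rfloor$. They coincide with the calendar ranks of the points $S_i/L$. Hence their distribution depends on the clock only through $L$.

As a benchmark, suppose that the seasonal cycle $\Lambda/L$ is known. The data are then equivalent to the sample $W_1/L,\dots,W_n/L$ from $F_{\beta,1/L}$. Let $\ell_1=\partial_\beta\ln f_{\beta,1}$ and $\ell_2=\partial_s\ln f_{\beta,e^s}|_{s=0}$ be the scores, and let $I_{jk}=\E\,\ell_j(W_1)\ell_k(W_1)$. The efficient score and information for $\beta$ are
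\[
\ell^*_\beta=\ell_1-\frac{I_{12}}{I_{22}}\,\ell_2\qquad\text{and}\qquad I^*(\beta)=I_{11}-\frac{I_{12}^2}{I_{22}},
\]
and the optimal asymptotic variance is $1/I^*(\beta)$. Our main result says when it can be attained without knowledge of the cycle.

\begin{theorem}\label{thm}
Let $B\subset(0,1)$ be a compact interval with nonempty interior. For positive numbers $\bar L_n$, let $\mathcal C_n$ be the class of all seasonal clocks with $L\le\bar L_n$.

\textup{(a)} There are estimators $\hat\beta_n$, based on the calendar ranks and an independent randomization and not depending on $(\bar L_n)$, with the following property. If $\bar L_n/n\to0$, then
\begin{equation}\label{lin}
\hat\beta_n=\beta+\frac1{nI^*(\beta)}\sum_{i=1}^n\ell^*_\beta(W_i)+o_P(n^{-1/2})
\end{equation}
uniformly over $\beta\in B$ and $\Lambda\in\mathcal C_n$.

\textup{(b)} For an interior point $\beta_0$ of $B$, let
\[
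\mathcal R(\beta_0)=\lim_{H\to\infty}\ \liminf_{n\to\infty}\ \inf_{\hat\beta}\ \sup_{|\beta-\beta_0|\le H/\sqrt n,\ \Lambda\in\mathcal C_n}n\,\E(\hat\beta-\beta)^2,
\]
where the infimum runs over all, possibly randomized, estimators based on $T_1,\dots,T_n$. If $\liminf\bar L_n/n>0$, then $\mathcal R(\beta_0)>1/I^*(\beta_0)$. If $\bar L_n/n\to\infty$, then $\mathcal R(\beta_0)=\infty$. Both statements remain true if only infinitely differentiable clocks are admitted.

\textup{(c)} Estimators for which $\sqrt{nI^*(\beta)}\,(\hat\beta_n-\beta)$ converges in distribution to $\mathcal N(0,1)$, uniformly over $\beta\in B$ and $\Lambda\in\mathcal C_n$, exist if and only if $\bar L_n/n\to0$.
\end{theorem}

In particular, the usual normal confidence intervals with variance $1/(nI^*(\hat\beta_n))$ are asymptotically valid, uniformly over $B$ and $\mathcal C_n$, whenever $\bar L_n=o(n)$.

\subsection{Rank-Based Estimation of the Tail Parameter}\label{sec:est}

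We measure a return time by counting the events from other parts of the record whose dates fall into it. Fix $\gamma\in(\max B,1)$ and put
\[
m=\lceil n^\gamma\rceil,\qquad K=\lfloor n/(20m)\rfloor,\qquad Q=\lceil1/(1-\gamma)\rceil.
\]
As in Schick (1986), we split the record into two halves. The return times in each half are measured with events from the other one.

\textbf{Step 1: Pilot estimate.} For the $i$-th return time, let $\mathcal J$ index the events of the other half that are at least $m$ return times away from the split. Put
\[
\widetilde W_i=\frac1{\#\mathcal J}\,\#\{(j,k)\in\mathcal J\times\mathbb Z:\ T_{i-1}<T_j+k\le T_i\}.
\]
This is a split-sample version of the rescaling of Jo et al.\ (2012). Let $(\tilde\beta,\tilde L)\in B\times(0,\infty)$ minimize, up to $1/n$, the Kolmogorov distance between the empirical distribution function of the $\widetilde W_i$ and $F_{\tilde\beta,1/\tilde L}$.

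\begin{proposition}\label{prop:pilot}
Let $h$ be twice continuously differentiable with compact support in $(0,\infty)$. Uniformly over $\beta\in B$ and all clocks with $L\le n$,
\[
\frac1n\sum_{i=1}^nh(L\widetilde W_i)=\frac1n\sum_{i=1}^nh(W_i)+O_P\Bigl(\frac{1+L}n\Bigr).
\]
If $L=o(n)$, then $\tilde\beta-\beta\to0$ and $\tilde L/L\to1$ in probability.
\end{proposition}

For such averages, the simple rescaling is therefore harmless if $L=o(\sqrt n)$. The next steps are needed to get from there to $L=o(n)$. They use working values $\beta_0$ and $L_0$, which are obtained by rounding the pilot estimate.

\textbf{Step 2: Capped counts.} In each half, mark $2K$ \emph{segments} of $2m$ consecutive return times. They are separated from each other and from the other half by at least $m$ return times. Let $\mathcal J_a$ index the first $m$ events of segment $a$. For a fixed integer $R\ge2$, this segment assigns the count
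\[
\#\{(j,k)\in\mathcal J_a\times\mathbb Z:\ T_{i-1}<T_j+k\le T_i<T_{j+R}+k\}
\]
to the $i$-th return time in the other half. Each shift $k$ contributes at most $R$, which keeps a single burst from dominating the count of a long return time. For a return time of operational length $x$, the expected count is essentially $m\,c(x)/L$, where
\[
c(x)=c_{\beta,R}(x)=\E\min(x,S_R).
\]
We apply $c$ to vectors coordinatewise, and $|\cdot|$ denotes the $\ell^1$ norm.

\textbf{Step 3: Moments without bias.} Divide each half into \emph{blocks} of $b$ consecutive return times, dropping any remainder. Consider an \emph{exponential sum}
\[
\Psi(x)=\sum_\theta\psi_\theta\,e^{-\langle\theta,x\rangle},\qquad x\in[0,\infty)^b,
\]
with finitely many exponents $\theta\in(0,\infty)^b$ and coefficients $\psi_\theta\in\mathbb R^{2Q+1}$. Draw an independent Poisson variable $K'$ with mean $K$, and replace it by $2K$ in the unlikely case $K'>2K$. For a block that receives the count vector $N_a$ from segment $a$, put
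\begin{equation}\label{psihat}
\widehat\Psi=\sum_\theta\psi_\theta\prod_{a=1}^{K'}\Bigl(1-\frac{L_0}{Km}\langle\theta,N_a\rangle\Bigr).
\end{equation}
The product is the Poisson estimator of an exponential, known from Monte Carlo methods (Beskos et al., 2006). We \emph{discard} the block, that is, replace $\widehat\Psi$ by zero, if $L_0(Km)^{-1}\sum_{a\le K'}|N_a|>(\ln n)^3$. Let $\widehat M$ be the average over all blocks. With $X=(W_1,\dots,W_b)$, it estimates
\[
M(\beta,s)=\E\,\Psi\bigl(e^sc(X)\bigr),\qquad s=\ln(L_0/L).
\]

\textbf{Step 4: Estimating equation.} Because of the heavy tails, the events of the segments are by chance denser in some parts of the year than in others. This acts like a random perturbation of $s$ that varies over the year. We absorb it by additional unknowns $z_2,\dots,z_{2Q}$ and solve
\begin{equation}\label{ee}
\widehat M=\Phi(\beta,s,z):=M(\beta,s)+\sum_{r=2}^{2Q}z_r\,\partial_s^rM(\beta,s)
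\end{equation}
in a neighborhood of $(\beta_0,0,0)$. The estimate is the first coordinate of the solution, or $\beta_0$ if there is no solution.

The choice of $b$, $\Psi$ and $R$ is described in Section~\ref{app:upper}. It rests on an approximation argument and is meant to establish attainability. We do not give a tuning rule for finite samples.

\section{Implications for Relative Vorticity Extremes}\label{sec:appl}

Mendel and Fried (2025) estimate a scale that is smallest in winter and largest in summer. Their tail estimates are lowest in April and May, when extremes are becoming rarer. They are highest, and often equal to one, in July and August, ahead of the rise in activity in fall. This resembles the pattern in Proposition~\ref{prop:qb}. The proposition does not show that their findings are an artifact, and it does not account for the values near $0.8$ that they obtain in fall and winter. It does show that a contrast between spring and summer is, on its own, no evidence of a seasonal change in clustering.

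Their data comprise $n=1215$ return times per grid point. The seasonal medians of their scale estimates, about $288$, $521$, $911$ and $400$ hours, suggest $L\approx20$ as an order of magnitude. Then $L/\sqrt n\approx0.6$ and $L/n\approx0.02$. A record of 83 years thus lies in the range where the error bound of Proposition~\ref{prop:pilot} is comparable to $n^{-1/2}$, while the ratio in Theorem~\ref{thm} is still small. We have not reanalyzed the data.

\section{Summary and Conclusion}\label{sec:concl}

For a heavy-tailed FPP on an arbitrary seasonal clock, ignorance of the cycle costs nothing asymptotically exactly when the number of events is large compared with the operational length of the year. In that case, the years of the events and the order of their dates suffice for efficient estimation of the tail parameter. Otherwise, even the exact event times do not restore uniform efficiency.

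Our results assume a known period, a fixed number of exactly observed events and a constant tail parameter bounded away from $0$ and $1$. They do not cover the Poisson boundary or a tail parameter that itself varies with the season. The model studied here is a natural null hypothesis against which such a variation could be tested.

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}\setlength{\parsep}{2pt}}
\item Anteneodo, C., Malmgren, R. D. and Chialvo, D. R. (2010). Poissonian bursts in e-mail correspondence. \emph{Eur. Phys. J. B} 75, 389--394.
\item Beskos, A., Papaspiliopoulos, O., Roberts, G. O. and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 333--382.
\item Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. \emph{Festschrift for Lucien Le Cam}, Springer, 43--54.
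\item Blender, R., Raible, C. C. and Lunkeit, F. (2015). Non-exponential return time distributions for vorticity extremes explained by fractional Poisson processes. \emph{Q. J. R. Meteorol. Soc.} 141, 249--257.
\item Bonhomme, S., Jochmans, K. and Weidner, M. (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.
\item Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er-Rao bound. \emph{Bernoulli} 1, 59--79.
\item Hees, K., Nayak, S. and Straka, P. (2021). Statistical inference for inter-arrival times of extreme events in bursty time series. \emph{Comput. Statist. Data Anal.} 155, 107096.
\item Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.
\item Hoff, P. D., Niu, X. and Wellner, J. A. (2014). Information bounds for Gaussian copulas. \emph{Bernoulli} 20, 604--622.
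\item Jo, H.-H., Karsai, M., Kert\'esz, J. and Kaski, K. (2012). Circadian pattern and burstiness in mobile phone communication. \emph{New J. Phys.} 14, 013055.
\item Kanter, M. (1975). Stable densities under change of scale and total variation inequalities. \emph{Ann. Probab.} 3, 697--707.
\item Laskin, N. (2003). Fractional Poisson process. \emph{Commun. Nonlinear Sci. Numer. Simul.} 8, 201--213.
\item Leonenko, N., Scalas, E. and Trinh, M. (2017). The fractional non-homogeneous Poisson process. \emph{Statist. Probab. Lett.} 120, 147--156.
\item Lindqvist, B. H., Elvebakk, G. and Heggland, K. (2003). The trend-renewal process for statistical analysis of repairable systems. \emph{Technometrics} 45, 31--44.
\item Maheshwari, A. and Vellaisamy, P. (2016). Non-homogeneous space-time fractional Poisson processes. arXiv:1607.06016.
\item Mainardi, F. (2014). On some properties of the Mittag-Leffler function $E_\alpha(-t^\alpha)$, completely monotone for $t>0$ with $0<\alpha<1$. \emph{Discrete Contin. Dyn. Syst. B} 19, 2267--2278.
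\item Malmgren, R. D., Stouffer, D. B., Motter, A. E. and Amaral, L. A. N. (2008). A Poissonian explanation for heavy tails in e-mail communication. \emph{Proc. Natl. Acad. Sci. USA} 105, 18153--18158.
\item Mathieu, C., Mendel, M., Hees, K. and Fried, R. (2023). Models for temporal clustering of extreme events with applications to mid-latitude winter cyclones. arXiv:2308.14625.
\item Mendel, M. and Fried, R. (2025). Parameter estimation and seasonal modification of the fractional Poisson process with application to vorticity extremes over the North Atlantic. arXiv:2511.08081.
\item Miura, K., Okada, M. and Amari, S. (2006). Estimating spiking irregularities under changing environments. \emph{Neural Comput.} 18, 2359--2386.
\item Moran, S., Snir, M. and Manber, U. (1985). Applications of Ramsey's theorem to decision tree complexity. \emph{J. ACM} 32, 938--949.
\item Pillai, R. N. (1990). On Mittag-Leffler functions and related distributions. \emph{Ann. Inst. Statist. Math.} 42, 157--161.
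\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
\item Waterman, R. P. and Lindsay, B. G. (1996). Projected score methods for approximating conditional scores. \emph{Biometrika} 83, 1--13.
\end{list}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A-\arabic{equation}}
\section{Appendix}

\subsection{Apparent Clustering in a Poisson Process}

We prove Proposition~\ref{prop:qb}. Put $a_i=q_i^{-1}\int_t^{t+q_i}\lambda(u)\,du$, so that $1-\alpha_i=e^{-a_iq_i}$.

(a) For $z>1$, the Laplace transform of $E_\beta(-x^\beta)$ is $z^{\beta-1}/(1+z^\beta)$. Its derivative in $\beta$ at $\beta=1$ is $\ln z/(1+z)^2$. Multiplying the original function by $e^x$ turns this into $z^{-2}\ln(z-1)=z^{-2}\ln z-\sum_{j\ge1}z^{-j-2}/j$. Inverting termwise gives
\[
\partial_\beta E_\beta(-x^\beta)\big|_{\beta=1}=xe^{-x}k(x),\qquad k(x)=\Gamma'(2)-\ln x-\sum_{j\ge1}\frac{x^j}{j\,(j+1)!},
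\]
and $k$ is strictly decreasing. Suppose that $(1,\sigma)$ minimizes \eqref{qb}. Put $x_i=q_i/\sigma$ and $\rho_i=e^{-x_i}-e^{-a_iq_i}$. Stationarity in $\sigma$ means $\sum_i\rho_ix_ie^{-x_i}=0$. The sign of $\rho_i$ is that of $a_i-1/\sigma$, which is strictly decreasing in $i$. Hence there is an $x^*>0$ with $\rho_i(x^*-x_i)\ge0$ for all $i$, with strict inequality for some $i$. The derivative of \eqref{qb} in $\beta$ equals
\[
2\sum_i\rho_ix_ie^{-x_i}\bigl(k(x_i)-k(x^*)\bigr)>0.
\]
Lowering $\beta$ thus improves the fit, a contradiction.

(b) Now the $a_i$ are nondecreasing. For $\beta<1$, the distribution $F_{\beta,\sigma}$ is a nondegenerate mixture of exponential distributions (see Section~\ref{app:ml}). Its survival function is strictly log-convex, so $b_i=-q_i^{-1}\ln(1-F_{\beta,\sigma}(q_i))$ is strictly decreasing in $i$. The closed intervals with endpoints $a_i$ and $b_i$ therefore intersect pairwise, and so they have a common point. The exponential distribution with this rate fits every quantile at least as well as $F_{\beta,\sigma}$. It fits one of them strictly better, since the $b_i$ are distinct. \qed

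\subsection{Properties of the Mittag-Leffler Distribution}\label{app:ml}

From now on, $C$ denotes constants that may depend on $B$, $\gamma$, $b$, $\Psi$, $R$ and on fixed test functions or exponents, but not on $n$, $L$ or $\beta\in B$. We write $C_0$ for constants that do not depend on $R$ either. Uniform statements are proved along arbitrary sequences of parameters.

For $\beta<1$, the spectral representation of $E_\beta(-x^\beta)$ (Mainardi, 2014) states that $\ln W_1$ is distributed as $\ln\mathcal E+Y$. Here $\mathcal E$ is standard exponential, and $Y$ is independent of it with density $\sin(\pi\beta)/\{2\pi(\cosh\beta y+\cos\pi\beta)\}$. In particular, $f_{\beta,\sigma}$ is decreasing. The density $g_\beta$ of $\ln W_1$ satisfies, for all fixed $j,r\ge0$ and locally uniformly in $\beta\in(0,1)$,
\begin{equation}\label{reg}
C_0^{-1}e^{-\beta|y|}\le g_\beta(y)\le C_0e^{-\beta|y|},\qquad|\partial_\beta^j\partial_y^rg_\beta(y)|\le C_0(1+|y|)^jg_\beta(y).
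\end{equation}
Indeed, these bounds are immediate for the density of $Y$. They survive the convolution because $\E(1+|\ln\mathcal E|)^je^{\beta|\ln\mathcal E|}<\infty$. By \eqref{reg}, the scores have moments of all orders, which are continuous in $\beta$, and we may differentiate under the integrals below. The score $\ell_2$ is bounded and not identically zero. The power series of the density gives $\ell_1(w)=\ln w+O(1)$ as $w\downarrow0$. Hence $I^*(\beta)>0$.

The characteristic function of $W_1$ is $\phi(\xi)=1/(1+(-\im\xi)^\beta)$. With $\omega(\xi)=\max(1,|\xi|^{-\beta})$, we obtain for $\xi\ne0$ and $J\ge1$
\begin{equation}\label{cf}
|\phi(\xi)|\le\frac1{1+\cos(\pi\beta/2)|\xi|^\beta},\qquad
\E\Bigl|\frac1J\sum_{j=1}^Je^{\im\xi S_j}\Bigr|^2\le\frac2{J(1-|\phi(\xi)|)}\le\frac{C_0\,\omega(\xi)}J.
\end{equation}
The second bound also holds with $S_{jb}$ in place of $S_j$.

Comparing Laplace transforms gives the geometric stability $\sum_{j\ge1}J^{-1}(1-1/J)^{j-1}f_{\beta,1}^{*j}=f_{\beta,J^{1/\beta}}$. Since $(1-1/J)^{J-1}\ge1/e$, the decreasing function $u_J=eJf_{\beta,J^{1/\beta}}$ satisfies
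\begin{equation}\label{ren}
\sum_{j=1}^Jf_{\beta,1}^{*j}\le u_J\qquad\text{and}\qquad\sum_{k\ge1}u_J(kt)\le\frac{eJ}t\quad\text{for all }t>0.
\end{equation}

Next, $\Prob(S_R\le x)\le e\,\E e^{-S_R/x}=e(1+x^{-\beta})^{-R}\le C_0x^{2\beta}R^{-2}$. We have $c(x)=x-\E(x-S_R)_+$, and the score of $(W_1,\dots,W_R)$ has variance $RI_{11}$. The Cauchy--Schwarz inequality yields
\begin{equation}\label{cap}
\E(x-S_R)_+^2\le\frac{C_0(1+x)^4}{R^2},\qquad|c(x)-x|+|\partial_\beta c(x)|\le\frac{C_0(1+x)^2}{\sqrt R}.
\end{equation}
Moreover, \eqref{reg} implies
\begin{equation}\label{growth}
c(x)\ge x\,\Prob(W_1>x)\ge x^{1-\beta}/C_0\qquad\text{for }x\ge1.
\end{equation}
Consequently, $\mu_\theta(x):=e^{-\langle\theta,c(x)\rangle}$ decays faster than any power of $|x|$. This holds uniformly in $R$, in $\beta\in B$ and in $\theta$ from a compact subset of $(0,\infty)^b$.

Finally, put $\xi_k=2\pi k/L$ for $k\in\mathbb Z$ and define the weights
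\[
w_0=\frac1K,\qquad w_k=\frac{\omega(\xi_k)}{n(1+|\xi_k|)^2}\quad(k\ne0).
\]
The sum of a nonincreasing function over $\xi_1,\xi_2,\dots$ is at most $L/(2\pi)$ times its integral over $(0,\infty)$. For $L\le n$ and $1\le p\le1/\gamma$, this gives
\begin{equation}\label{weights}
\sum_{k\ne0}w_k^p\le\frac{C_0L}{n^p},\qquad\sum_{0<|\xi_k|\le1}\omega(\xi_k)\le C_0L,\qquad\sup_kw_k\le\frac{C_0}K.
\end{equation}
The last bound uses $L^\beta\le m$. Note that $Km$ is of exact order $n$.

\subsection{Decoupling and Consistency of the Pilot Estimate}

Let $L\le n$. By Fourier inversion, a sum of at least $m$ return times, reduced modulo $L$, is within total variation distance
\[
\sum_{k\ne0}|\phi(\xi_k)|^m\le Cn\exp(-n^{\gamma-\beta}/C)
\]
of the uniform distribution for large $n$. To see the inequality, bound one factor $|\phi(\xi_k)|^{m/2}$ by \eqref{cf} at $\xi=2\pi/n$ and sum the other one by comparison with an integral.

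Fix the half whose return times are measured, and count operational time from its first event. The counts depend on a segment only through its return times and its starting point modulo $L$. The segments are separated by disjoint sums of at least $m$ return times that do not otherwise enter these counts. At a cost of $o(1)$ in total variation, we may therefore assume the following. \emph{The segments are independent and identically distributed, and independent of the measured half. The starting point of each is uniform modulo $L$ and independent of its return times.} The same applies to the single long segment $\mathcal J$ of Step~1. As we only claim bounds in probability, the two halves can be treated one at a time.

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
Let $\chi_k$ be the average of $e^{-\im\xi_kS_j}$ over $j\in\mathcal J$. Because of the uniform starting point, the $\chi_k$ are orthogonal. Given the measured half, we have in $L^2$
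\[
e_i:=L\widetilde W_i-W_i=\sum_{k\ne0}\chi_k\,e^{\im\xi_kS_{i-1}}\int_0^{W_i}e^{\im\xi_ku}\,du.
\]
By \eqref{cf} and \eqref{weights}, $\E(e_i^2\mid W_i)\le C(1+W_i)^2L/n$. As $h$ has compact support,
\[
|h(W_i+e_i)-h(W_i)-h'(W_i)e_i|\le Ce_i^2/(1+W_i)^2,
\]
so the average of these remainders is $O_P(L/n)$. Put $h_k(x)=h'(x)\int_0^xe^{\im\xi_ku}du$, which is bounded by $C/(1+|\xi_k|)$. The average of the linear terms has the second moment
\[
\sum_{k\ne0}\E|\chi_k|^2\ \E\Bigl|\frac1n\sum_ie^{\im\xi_kS_{i-1}}h_k(W_i)\Bigr|^2.
\]
Split $h_k(W_i)$ into its mean and a centered part. The first part is covered by \eqref{cf}, and the second gives a martingale. Hence the last expectation is at most $Cw_k$. As $\E|\chi_k|^2\le C(1+L^\beta)/n$, the sum is at most $C(1+L)^2/n^2$. This proves the first claim.

If $L=o(n)$, pass to a subsequence along which $\beta$ converges. The first claim shows that the empirical distribution of the $L\widetilde W_i$ converges weakly in probability to a Mittag-Leffler distribution. Since the limit is continuous, the convergence holds in Kolmogorov distance, and $\sup_x|F_{\tilde\beta,L/\tilde L}(x)-F_{\beta,1}(x)|\to0$ in probability. This keeps $L/\tilde L$ away from $0$ and $\infty$. Consistency follows by compactness, because the Laplace transform identifies both parameters.
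\end{proof}

\subsection{Moments of the Capped Counts}

Consider one segment with operational event times $S_0',S_1',\dots$, and put $D_j=S'_{j+R}-S'_j$. Take a block that starts at operational time $v$ and has return times $x\in(0,\infty)^b$. Let $y(v,x)$ be $L/m$ times its count vector. With $t_l=x_1+\dots+x_l$,
\[
y_l(v,x)=\frac Lm\sum_{j=0}^{m-1}\sum_{k\in\mathbb Z}\ind\bigl\{S_j'+kL-v\in(t_l-\min(x_l,D_j),\,t_l]\bigr\}.
\]
This is an $L$-periodic function of $v$. Its $k$-th Fourier coefficient $\hat y_k(x)$ has the coordinates
\[
\hat y_{k,l}(x)=\frac1m\sum_{j=0}^{m-1}e^{-\im\xi_kS_j'}A_j,\qquad A_j=\int_{t_l-\min(x_l,D_j)}^{t_l}e^{\im\xi_ku}\,du.
\]
Averaging over the uniform starting point and using Parseval's identity, we get
\begin{equation}\label{pars}
\E\,y(v,x)=c(x),\qquad
\E\,y_l(v,x)y_{l'}(v',x')=\sum_ke^{\im\xi_k(v-v')}\,\E\,\hat y_{k,l}(x)\overline{\hat y_{k,l'}(x')}.
\end{equation}
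Now let $\chi_k=m^{-1}\sum_{j<m}e^{-\im\xi_kS_j'}$ and write
\[
\hat y_k(x)=p_k(x)+d_k(x),\qquad p_k(x)=\ind\{|\xi_k|\le1\}\,\chi_k\,c(x).
\]
The next lemma shows that the large fluctuations at low frequencies are confined to $p_k(x)$, which is a multiple of the mean $c(x)$.

\begin{lemma}\label{lem:counts}
\textup{(i)} For all $k$ and $x$,
\[
\frac{\E|\hat y_k(x)|^2+\E|p_k(x)|^2}K\le C(1+|x|)^2w_k,\qquad
\frac{\E|d_k(x)|^2}K\le\frac{C(1+|x|)^4}n,
\]
and $K^{-1}\E|d_0(x)|^2\le C_0(1+|x|)^4/(nR)$.

\textup{(ii)} With $\varepsilon_n=C(L/n+K^{-1/2})$, we have for $|x|\le\sqrt K$ and all integers $p\ge1$
\[
\E|y(v,x)|^p\le p!\,(K\varepsilon_n)^{p-1}|c(x)|.
\]
\end{lemma}

\begin{proof}
(i) We have $|A_j|\le C_0(1+|x|)/(1+|\xi_k|)$ and
\[
\hat y_{k,l}(x)=\chi_k\,\E A_0+\frac1m\sum_je^{-\im\xi_kS_j'}(A_j-\E A_0).
\]
Summands whose indices differ by at least $R$ are orthogonal. The last average therefore has second moment at most $2R\Var(A_0)/m$. Together with \eqref{cf}, this proves the first bound, and the second one for $|\xi_k|>1$. For $0<|\xi_k|\le1$, use in addition $|\E A_0-c(x_l)|\le|x|^2|\xi_k|$ and $\xi_k^2\,\omega(\xi_k)\le1$. For $k=0$, we have $\E A_0=c(x_l)$ and $\Var(A_0)\le\E(x_l-S_R)_+^2$, so \eqref{cap} gives the last bound.

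(ii) We use Kac's moment argument. Write $|y(v,x)|=(L/m)\sum_jg_j$, where $g_j$ is the contribution of event $j$. It is measurable with respect to $\mathcal G_j=\sigma(S_0',\dots,S'_{j+R})$. We claim that
\[
\E\Bigl(\sum_{j'\ge j}g_{j'}\Bigm|\mathcal G_j\Bigr)\le\kappa:=C(1+m|x|/L).
\]
Consider one return time of the block, of length $x_l$, and its translates by multiples of $L$. The indices $j\le j'\le j+R$ contribute at most $(R+1)(1+x_l/L)$. All later events lie to the right of $z=S'_{j+R}$. At most $2+x_l/L$ translates meet $(z,z+L]$, and each contributes at most $R$ because of the cap. The translates further to the right begin at distances at least $L,2L,\dots$ from $z$. By \eqref{ren}, their expected contribution is at most $x_l\sum_{k\ge1}u_m(kL)\le emx_l/L$. This proves the claim.

Since $(\sum_jg_j)^p\le p!\sum_{j_1\le\dots\le j_p}g_{j_1}\cdots g_{j_p}$, repeated conditioning gives $\E(\sum_jg_j)^p\le p!\,\kappa^{p-1}\E\sum_jg_j$. Finally, $L\kappa/m\le K\varepsilon_n$ for $|x|\le\sqrt K$.
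\end{proof}

\subsection{Error of the Estimated Moments}

Let $\overline M$ be the average of $\Psi(e^sc(X_i))$ over all blocks, where $X_i$ is the vector of operational return times of block $i$. Put $Z=\widehat M-\overline M$.

\begin{lemma}\label{lem:error}
Fix $b$, $\Psi$ and $R$. Let $\beta\in B$, $|s|\le1$ and $L=o(n)$, with $L_0$ nonrandom. Then $Z=O_P(K^{-1/2})$. If $u=u_n$ are unit vectors with
\begin{equation}\label{orth}
\langle u,\partial_s^rM(\beta,s)\rangle=0\qquad\text{for }r=1,\dots,Q,
\end{equation}
then $\limsup_n\Prob(\sqrt n\,|\langle u,Z\rangle|>t)\le C_0/(Rt^2)$ for every $t>0$.
\end{lemma}

\begin{proof}
Let $u$ be any unit vector, and replace $\Psi$ by the scalar exponential sum $\langle u,\Psi(e^s\,\cdot)\rangle$. Its coefficients are bounded and its exponents stay in a compact subset of $(0,\infty)^b$. We consider the $n'$ blocks of one half, with starting points $V_i$, and write $P$ for the law of $X_i$. The Poisson variable exceeds $2K$ with probability $o(1)$. We may thus work with an untruncated $K'$ and infinitely many independent copies $y^{(a)}$ of $y$. Then \eqref{psihat} becomes
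\[
\widehat\Psi(v,x)=\sum_\theta\psi_\theta\,\hat\mu_\theta(v,x),\qquad
\hat\mu_\theta(v,x)=\prod_{a=1}^{K'}\Bigl(1-\frac{\langle\theta,y^{(a)}(v,x)\rangle}K\Bigr).
\]

\emph{First and second moments.} The Poisson generating function gives $\E\hat\mu_\theta(v,x)=\mu_\theta(x)$ and
\begin{equation}\label{second}
\E\,\hat\mu_\theta(v,x)\hat\mu_{\theta'}(v',x')=\mu_\theta(x)\mu_{\theta'}(x')\exp\Bigl(\frac1K\E\langle\theta,y(v,x)\rangle\langle\theta',y(v',x')\rangle\Bigr).
\end{equation}
Put $\Gamma_\theta(x)=K^{-1}\E\langle\theta,y(v,x)\rangle^2$. For $|x|\le\sqrt K$, Lemma~\ref{lem:counts}(ii) gives $\Gamma_\theta(x)\le C\varepsilon_n\langle\theta,c(x)\rangle$, and $\varepsilon_n\to0$. For such $x$ and large $n$, it follows that
\begin{equation}\label{var}
\E\hat\mu_\theta^2=\mu_\theta^2e^{\Gamma_\theta}\le\mu_\theta,\qquad\Var\hat\mu_\theta\le\Gamma_\theta\mu_\theta\le C\varepsilon_n.
\end{equation}

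\emph{Discarded blocks.} A block is discarded if $e^sY>(\ln n)^3$, where $Y=K^{-1}\sum_{a\le K'}|y^{(a)}(v,x)|$. For $|x|\le\sqrt K$ and $\varepsilon_n\le1/2$, Lemma~\ref{lem:counts}(ii) and the Poisson generating function give
\[
\E e^{Y}\le e^{2|c(x)|},\qquad\E e^{-Y}\le e^{-|c(x)|/2}.
\]
There are three cases.
\begin{itemize}
\item If $|x|\le\sqrt K$ and $|c(x)|\le(\ln n)^2$, the first bound shows that the block is discarded with probability $o(1/n)$.
\item If $|x|\le\sqrt K$ and $|c(x)|>(\ln n)^2$, then $\E|\widehat\Psi(v,x)|=o(1/n)$ by \eqref{var}. It does not matter whether the block is discarded.
\item If $|x|>\sqrt K$, one return time exceeds $\sqrt K/b$. Its count is at least that of the interval of length $\sqrt K/b$ with the same right endpoint. Apply the second bound to this interval and use \eqref{growth}. The block is then retained with probability $o(1/n)$. Also, $\Psi(c(x))=o(1/n)$.
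\end{itemize}
Up to $o_P(n^{-1/2})$, the error for this half is therefore
\[
\frac1{n'}\sum_i\Delta(V_i,X_i),\qquad\Delta(v,x)=\ind\{|x|\le\sqrt K\}\bigl(\widehat\Psi(v,x)-\Psi(c(x))\bigr).
\]

\emph{Reduction to a spectrum.} Let $\bar\Delta(v)=\int\Delta(v,x)P(dx)$. Given the segments and $K'$, the terms $\Delta(V_i,X_i)-\bar\Delta(V_i)$ are martingale differences. By \eqref{var}, their average has second moment $O(\varepsilon_n/n)$. It remains to treat the average of the $\bar\Delta(V_i)$.

Expand the exponential in \eqref{second} and insert \eqref{pars}. All series converge absolutely, and we obtain $\E\bar\Delta(v)\bar\Delta(v')=\sum_k\nu_ke^{\im\xi_k(v-v')}$ with $\nu_k=\sum_{r\ge1}\nu_{k,r}$ and
\[
\nu_{k,r}=\frac1{r!K^r}\sum_{k_1+\dots+k_r=k}\E\Bigl|\int_{|x|\le\sqrt K}D^r\Psi(c(x))\bigl[\hat y^{(1)}_{k_1}(x),\dots,\hat y^{(r)}_{k_r}(x)\bigr]P(dx)\Bigr|^2.
\]
Here $D^r\Psi(c(x))[y_1,\dots,y_r]=(-1)^r\sum_\theta\psi_\theta\mu_\theta(x)\prod_a\langle\theta,y_a\rangle$ is the $r$-th derivative. By \eqref{var}, $\sum_k\nu_k=\E\bar\Delta(v)^2\le C\varepsilon_n$. The $V_i$ are independent of $\bar\Delta$, so \eqref{cf} and \eqref{weights} give
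\begin{equation}\label{spec}
\E\Bigl(\frac1{n'}\sum_i\bar\Delta(V_i)\Bigr)^2\le\nu_0+\frac Cn\sum_{k\ne0}\omega(\xi_k)\nu_k\le\nu_0+\frac{CL}n\sup_k\nu_k+\frac{C\varepsilon_n}n.
\end{equation}

\emph{Orders $r>Q$.} Apply the Cauchy--Schwarz inequality to the integral and to the sum over $\theta$. The expectation then factorizes over the $r$ segments. Bound the first $Q+1$ factors by Lemma~\ref{lem:counts}(i). By \eqref{pars}, each remaining factor sums to $\Gamma_\theta(x)$ over its frequency. With $w^{*r}$ denoting convolution powers on $\mathbb Z$, we get
\[
\sum_{r>Q}\nu_{k,r}\le C\|w^{*(Q+1)}\|_\infty\sum_\theta\int_{|x|\le\sqrt K}(1+|x|)^{2Q+2}\mu_\theta^2e^{\Gamma_\theta}\,dP\le C\|w^{*(Q+1)}\|_\infty,
\]
by \eqref{var} and \eqref{growth}. Let $p=(Q+1)/Q$, which is less than $1/\gamma$. Young's convolution inequality and \eqref{weights} yield
\[
\|w^{*(Q+1)}\|_\infty\le\|w\|_p^{Q+1}\le C\Bigl(\frac1{K^{Q+1}}+\frac{L^Q}{n^{Q+1}}\Bigr)=o(1/n),
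\]
since $(1-\gamma)(Q+1)>1$ and $L=o(n)$.

\emph{Orders $r\le Q$.} The same argument gives $\nu_{k,r}\le C\|w\|_\infty\|w\|_1^{r-1}\le C/K$, because $\|w\|_1\le1/K+C_0L/n\to0$. With \eqref{spec}, this proves $Z=O_P(K^{-1/2})$.

Now assume \eqref{orth}. The integral $\int D^r\Psi(c(x))[c(x),\dots,c(x)]P(dx)$ is the $r$-th derivative of $t\mapsto\langle u,M(\beta,s+\ln t)\rangle$ at $t=1$. It therefore vanishes for $1\le r\le Q$. Its restriction to $|x|\le\sqrt K$ is $o(1/n)$ by \eqref{growth}. In $\nu_{k,r}$, replace the arguments $\hat y$ by $p$ one at a time. The final term, with all arguments equal to $p$, is a multiple of this restricted integral and contributes $o(1/n)$. Each of the $r$ other terms has one argument $d$. Lemma~\ref{lem:counts}(i) thus gives, uniformly in $k$,
\[
\nu_{k,r}\le\frac Cn\|w\|_1^{r-1}+o(1/n),\qquad\nu_{0,1}\le\frac{C_0}{nR}+o(1/n).
\]
Hence $\sup_k\nu_k\le C/n$ and $\nu_0\le C_0/(nR)+o(1/n)$. The second claim follows from \eqref{spec} and Chebyshev's inequality.
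\end{proof}

\subsection{Efficiency of the Rank-Based Estimator}\label{app:upper}

For an estimator $\hat\beta$, write
\[
\rho_n(\hat\beta)=\sqrt n\,\Bigl|\hat\beta-\beta-\frac1{nI^*(\beta)}\sum_{i=1}^n\ell_\beta^*(W_i)\Bigr|.
\]

\begin{lemma}\label{lem:local}
For $\beta_0\in B$ and $\eta>0$, there are $b$, $\Psi$, $R$ and $\delta\in(0,1)$ with the following property. The estimator $\hat\beta$ defined by \eqref{ee} satisfies $\limsup_n\Prob(\rho_n(\hat\beta)>\eta)\le\eta$ along every sequence with $\beta\in B$, $|\beta-\beta_0|\le\delta$, $|s|\le\delta$ and $L=o(n)$.
\end{lemma}

\begin{proof}
\emph{Choice of $b$.} Let $p_{\beta,s}(x)=\prod_{l\le b}f_{\beta,e^s}(x_l)$. At $(\beta_0,0)$, consider the Bhattacharyya scores $U_0=\partial_\beta p/p$ and $U_r=\partial_s^rp/p$ for $1\le r\le2Q$. We have $U_0=\sum_l\ell_1(x_l)$ and $U_1=\sum_l\ell_2(x_l)$. By Leibniz's rule,
\[
U_r=r!\sum_{l_1<\dots<l_r}\ell_2(x_{l_1})\cdots\ell_2(x_{l_r})+U_r',
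\]
where $U_r'$ is a sum of products of centered, bounded functions of fewer than $r$ distinct coordinates. Products over different sets of coordinates are orthogonal, so $\E(U_r')^2=O(b^{r-1})$. As $b\to\infty$, the Gram matrix of $b^{-1/2}U_0$ and the $b^{-r/2}U_r$ thus converges to an invertible block diagonal matrix. Its blocks are $(I_{jk})_{j,k\le2}$ and the numbers $r!\,I_{22}^r$ for $r\ge2$.

For large $b$, let $U^0,\dots,U^{2Q}$ be the dual basis in the span of the $U_r$, so that $\E U^rU_{r'}=\ind\{r=r'\}$. Inverting the limit matrix shows that $b\Var(U^0-(bI^*)^{-1}\sum_{l\le b}\ell^*(W_l))\to0$ at $\beta_0$. Fix $b$ such that this is less than $\eta^3/50$.

\emph{Choice of $\Psi$.} By uniqueness of Laplace transforms, scalar exponential sums are dense in $L^2(p_{\beta_0,0})$. Approximate the $U^r$ by such sums and apply a linear correction close to the identity. This gives $\Psi=(\Psi_0,\dots,\Psi_{2Q})$ with $\E\Psi_rU_{r'}=\ind\{r=r'\}$, for which the variance bound still holds with $\Psi_0$ in place of $U^0$. As $\Psi$ is bounded, $n\,\E|\overline M-M(\beta,s)|^2\le C_0$. Fix $\epsilon\in(0,1)$ so small that, for every $R$,
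\begin{equation}\label{eps}
\Prob\bigl(\epsilon\sqrt n\,|\overline M-M(\beta,s)|>\eta/4\bigr)\le\eta/3.
\end{equation}

\emph{Choice of $R$ and $\delta$.} By \eqref{reg}, \eqref{cap} and \eqref{growth}, the function $M$ is smooth in $s$, and $\Phi$ is continuously differentiable. If $c$ is replaced by the identity, then $M=\int\Psi p_{\beta,s}$, and the Jacobian of $\Phi$ at $(\beta_0,0,0)$ is the identity matrix. By the same bounds and dominated convergence, the actual Jacobian tends to the identity matrix as $R\to\infty$. Likewise, the continuous function
\[
\mathcal D(\beta,s)=b\Var_\beta\Bigl(\Psi_0(e^sc(X))-\frac1{bI^*(\beta)}\sum_{l\le b}\ell_\beta^*(W_l)\Bigr)
\]
satisfies $\mathcal D(\beta_0,0)<\eta^3/50$ for large $R$.

For large $R$, the map $\Phi$ is therefore a diffeomorphism from an open neighborhood $\mathcal U$ of $(\beta_0,0,0)$ onto a ball. We may assume that the first coordinate $G$ of its inverse satisfies $|\nabla G-(1,0,\dots,0)|\le\epsilon$ on this ball. The estimator is $G(\widehat M)$ whenever $\widehat M$ lies in the ball. Given $R$, choose $\delta$ such that $|\beta-\beta_0|\le\delta$ and $|s|\le\delta$ imply $(\beta,s,0)\in\mathcal U$ and $\mathcal D(\beta,s)<\eta^3/50$. On this compact set, the vectors $\partial_s^rM(\beta,s)$, $1\le r\le Q$, are columns of an invertible Jacobian and hence uniformly linearly independent.

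\emph{Expansion.} Decompose
\[
Z=\sum_{r=1}^Q\zeta_r\,\partial_s^rM(\beta,s)+Z^\perp,
\]
with $Z^\perp$ orthogonal to these $Q$ vectors. Lemma~\ref{lem:error} gives $\zeta_r=O_P(K^{-1/2})$. Applied to an orthonormal basis of the orthogonal complement, it also gives
\begin{equation}\label{perp}
\limsup_n\Prob\bigl(2\sqrt n\,|Z^\perp|>\eta/4\bigr)\le\eta/3,
\end{equation}
provided that $R$ has been chosen large enough.

Put $s'=s+\zeta_1$. Expand $M(\beta,s)$ and $\partial_s^rM(\beta,s)$, $r\le Q$, around $s'$, keeping the derivatives of $M$ up to order $2Q$. The remainders are $O_P(|\zeta_1|^{Q+1})=o_P(n^{-1/2})$. In the expansion of $M(\beta,s)+\sum_r\zeta_r\partial_s^rM(\beta,s)$, the coefficient of $M(\beta,s')$ is $1$ and that of $\partial_sM(\beta,s')$ is $-\zeta_1+\zeta_1=0$. The other coefficients form a vector $z=o_P(1)$. Hence
\[
\widehat M=\Phi(\beta,s',z)+\bigl(\overline M-M(\beta,s)\bigr)+Z^\perp+o_P(n^{-1/2}).
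\]
With probability tending to one, $(\beta,s',z)\in\mathcal U$ and $\widehat M$ lies in the ball. Then $G(\Phi(\beta,s',z))=\beta$, and the mean value theorem gives
\[
\bigl|G(\widehat M)-\beta-(\overline M_0-M_0(\beta,s))\bigr|\le\epsilon\,|\overline M-M(\beta,s)|+2|Z^\perp|+o_P(n^{-1/2}).
\]
The difference between $\overline M_0-M_0(\beta,s)$ and the sum in \eqref{lin} is centered and has variance $(\mathcal D(\beta,s)+o(1))/n$. For large $n$, its modulus exceeds $\eta/(4\sqrt n)$ with probability at most $\eta/3$. Together with \eqref{eps} and \eqref{perp}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}\,\textup{(a)}]
Fix $\eta>0$. By compactness, $B$ can be partitioned into finitely many nondegenerate intervals, each within distance $\delta/2$ of some $\beta_0$, where $\delta=\delta(\beta_0,\eta)$ is given by Lemma~\ref{lem:local}. Use the $\beta_0$ that belongs to the interval containing $\tilde\beta$. Obtain $\ln L_0$ by rounding $\ln\tilde L$ to a grid whose mesh is half the smallest of these $\delta$.

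Take a sequence with $\beta\in B$ and $L=o(n)$. By Proposition~\ref{prop:pilot}, with probability tending to one, $(\beta_0,L_0)$ is one of at most four nonrandom pairs, all of which satisfy the conditions of Lemma~\ref{lem:local}. The resulting estimator thus has $\limsup_n\Prob(\rho_n>\eta)\le4\eta$.

Call this estimator $\hat\beta^{(j)}$ when $\eta=2^{-j}$. Since the sequence was arbitrary, there are integers $n_1<n_2<\dots$ such that
\[
\Prob\bigl(\rho_n(\hat\beta^{(j)})>2^{-j}\bigr)\le5\cdot2^{-j}\qquad\text{whenever }\beta\in B\text{ and }n_j\le n/\max(1,L).
\]
Let $\hat\jmath$ be the largest $j$ with $n_j\le n/\max(1,2\tilde L)$, or $1$ if there is none, and put $\hat\beta_n=\hat\beta^{(\hat\jmath)}$. If $L=o(n)$, then $\hat\jmath\to\infty$ in probability and $\Prob(L\le2\tilde L)\to1$. For every $j_0$, therefore,
\[
\Prob\bigl(\rho_n(\hat\beta_n)>2^{-j_0}\bigr)\le\sum_{j\ge j_0}5\cdot2^{-j}+o(1).
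\]
This proves \eqref{lin}. All counts used by the estimator are functions of the calendar ranks.
\end{proof}

\subsection{Necessity of the Threshold}

We first show that, for a worst-case clock, nothing is gained by using more than the ranks. Reductions of this kind are familiar from the theory of decision trees (Moran et al., 1985). We use Ramsey's theorem: given $n\le J$ and a number of colors, every coloring of the $n$-subsets of a sufficiently large finite set is constant on the $n$-subsets of some set of size $J$.

\begin{lemma}\label{lem:ramsey}
Fix $n$, a prior distribution for $(\beta,L)$, an estimator $\hat\beta$ and $\eta>0$. There are an infinitely differentiable clock $\Lambda_0$ with $\Lambda_0(1)=1$ and an estimator $\check\beta(\Pi)$ whose Bayes risk for squared error exceeds that of $\hat\beta$ under the clocks $L\Lambda_0$ by at most $\eta$.
\end{lemma}

\begin{proof}
By truncation and Jensen's inequality, we may assume that $\hat\beta$ is nonrandomized and takes values in $[0,1]$. Let $\epsilon\in(0,1)$, and choose a finite set $\mathcal P$ of values of $\Pi$ without ties that has probability at least $1-\epsilon$. For each parameter value, replace the density of $(S_1,\dots,S_n)/L$ by its averages over the cubes of the grid $J^{-1}\mathbb Z^n$. For large $J$, this changes the joint law of parameter and data by less than $\epsilon$ in total variation. Moreover, with probability at least $1-\epsilon$, the $n$ fractional parts lie in distinct intervals $[(j-1)/J,j/J)$, in which case the cube determines $\Pi$. Fix such a $J$. None of these choices involves the clock.

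Take a large number of disjoint closed intervals in $(0,1)$, called cells. For a set $A$ of $n$ cells and $\pi\in\mathcal P$, draw one date uniformly and independently from each cell, and assign the dates to events and years as prescribed by $\pi$. Let $e(A,\pi)$ be the resulting mean of $\hat\beta$. Color $A$ by the vector $(e(A,\pi))_{\pi\in\mathcal P}$, rounded down to multiples of $\epsilon$. By Ramsey's theorem, there are $J$ cells whose $n$-subsets all have the same color $(\check\beta(\pi))_{\pi\in\mathcal P}$. Put $\check\beta=0$ outside $\mathcal P$.

Let $\Lambda_0$ be a smooth clock with $\Lambda_0(1)=1$ that maps the $j$-th of these cells affinely onto the central part of $[(j-1)/J,j/J]$ of relative length $1-\epsilon/n$. Under the averaged law, consider the event that $\Pi\in\mathcal P$ and that the fractional parts lie in distinct central parts. It has probability $1-O(\epsilon)$. Given this event, the parameter and the cube, the dates are independent and uniform on a set $A$ of $n$ selected cells. By Jensen's inequality, the conditional risk of $\hat\beta$ is at least
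\[
(e(A,\Pi)-\beta)^2\ge(\check\beta(\Pi)-\beta)^2-2\epsilon.
\]
As the loss is bounded by one, all errors add up to a fixed multiple of $\epsilon$.
\end{proof}

Next we bound the information in the ranks. Let $a=I_{12}/I_{22}$, evaluated at $\beta_0$, and consider the path
\[
\beta=\beta_0+h,\qquad L=\tfrac12\bar L_ne^{ah},\qquad|h|\le H/\sqrt n.
\]
For large $n$, we have $\bar L_n/3\le L\le\bar L_n$ on this path. The score of the observation $W_i/L$ with respect to $h$ is $\ell(W_i)$, where $\ell=\ell_1-a\ell_2$. At $h=0$, it equals $\ell^*_{\beta_0}(W_i)$. For $b\ge2$, put $V_b(t)=\Var(\sum_{l\le b}\ell(W_l)\mid S_b=t)$.

\begin{lemma}\label{lem:info}
The Fisher information $J_n(h)$ of the calendar ranks satisfies
\[
J_n(h)\le n\,\E\,\ell(W_1)^2-\lfloor n/b\rfloor\,\E\bigl[V_b(S_b)(1-11nS_b/L)_+\bigr].
\]
\end{lemma}

\begin{proof}
The ranks are a fixed function of $(W_i/L)_{i\le n}$, so their score is $\E(\sum_i\ell(W_i)\mid\Pi)$. Hence
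\[
J_n(h)=n\,\E\,\ell(W_1)^2-\E\Var\Bigl(\sum_i\ell(W_i)\Bigm|\Pi\Bigr).
\]
For $i\le n/b$, let $t_i=S_{ib}-S_{(i-1)b}$. Call block $i$ \emph{clean} if $t_i<L$ and if $(S_{(i-1)b},S_{ib})+L\mathbb Z$ contains none of $S_0,\dots,S_n$ other than the $b-1$ inner events of the block. The ranks determine which blocks are clean. Modulo $L$, the open intervals of the clean blocks are disjoint and do not contain $S_0=0$. Their inner events can thus be moved freely, keeping their order, without changing $\Pi$.

Condition on $\Pi$ and on all events that are not inner events of clean blocks. The clean blocks are then independent, and each has the law of $(W_1,\dots,W_b)$ given $S_b=t_i$. Since additional conditioning reduces the expected conditional variance,
\[
\E\Var\Bigl(\sum_i\ell(W_i)\Bigm|\Pi\Bigr)\ge\sum_{i\le n/b}\E\bigl[\ind\{\text{block $i$ is clean}\}\,V_b(t_i)\bigr].
\]
Suppose that $t_i=t\le L/2$. An earlier or later event spoils the block only if its distance from the block lies in $(kL-t,kL)$ for some $k\ge1$. These distances are independent of $t_i$. By \eqref{ren}, the expected number of such events is at most
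\[
2t\sum_{k\ge1}u_n(kL/2)\le4ent/L\le11nt/L.
\]
So the block is clean with conditional probability at least $(1-11nt/L)_+$. This bound is trivial for $t>L/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}\,\textup{(b)}]
Suppose that $\bar L_n\ge\varrho n$ for large $n$, where $\varrho>0$. Write a conditional variance as half the mean squared difference of two conditionally independent copies. Then $\E[V_b(S_b)(1-33S_b/\varrho)_+]$ is the integral of a nonnegative function that is continuous in $\beta$. Lemma~\ref{lem:info} and Fatou's lemma give
\[
\limsup_n\ \sup_{|h|\le H/\sqrt n}\frac{J_n(h)}n\le J(\varrho,b):=I^*(\beta_0)-\frac1b\,\E_{\beta_0}\bigl[V_b(S_b)(1-33S_b/\varrho)_+\bigr].
\]
Give $h$ the prior density proportional to $\cos^2(\pi\sqrt n\,h/(2H))$ on $|h|\le H/\sqrt n$. The van Trees inequality (Gill and Levit, 1995) states that every estimator based on $\Pi$ has Bayes risk at least $1/(\sup_hJ_n(h)+\pi^2n/H^2)$. By Lemma~\ref{lem:ramsey}, this is also a lower bound for the maximal risk of an arbitrary estimator over the smooth clocks in $\mathcal C_n$. Hence
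\[
\mathcal R(\beta_0)\ge1/J(\varrho,b).
\]
For $b=2$, the continuous function $\ell(w)+\ell(t-w)$ tends to $-\infty$ as $w\downarrow0$, and $W_1$ has a positive conditional density on $(0,t)$. So $V_2(t)>0$ for all $t$, and $J(\varrho,2)<I^*(\beta_0)$. This proves the first claim.

If $\bar L_n/n\to\infty$, we may let $\varrho\to\infty$. Then $bJ(\varrho,b)$ converges to the variance of $\E(\sum_{l\le b}\ell(W_l)\mid S_b)$, which is the Fisher information of the single observation $S_b/L$ at $h=0$. It remains to show that this information is $o(b)$.

The Laplace transform $(1+z^\beta)^{-b}$ shows that $S_b$ is distributed as $Y_b^{1/\beta}$ times an independent positive stable variable, where $Y_b$ is gamma distributed with shape $b$. By the representation of Kanter (1975),
\[
\ln S_b\overset d=\frac{\ln Y_b}\beta+A_\beta(U)-\frac{1-\beta}\beta\ln\mathcal E,\qquad
A_\beta(u)=\ln\frac{\sin(\beta u)\,\sin((1-\beta)u)^{(1-\beta)/\beta}}{(\sin u)^{1/\beta}},
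\]
where $U$ is uniform on $(0,\pi)$, $\mathcal E$ is standard exponential, and all three variables are independent. Revealing $(Y_b,U)$ can only increase the information. Given this pair, whose law is free of $h$, the variable $\ln(S_b/L)$ follows a Gumbel location-scale family. Its information is thus at most a constant times
\[
1+\E(\ln Y_b)^2+\E\bigl(\partial_\beta A_\beta(U)\bigr)^2.
\]
This is $O((\ln b)^2)$, since $\partial_\beta A_\beta$ has at most logarithmic singularities. Letting $b\to\infty$ gives $\mathcal R(\beta_0)=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}\,\textup{(c)}]
Sufficiency follows from \eqref{lin} and the Berry--Esseen theorem, since the third moments of $|\ell^*_\beta|$ are bounded and $I^*$ is bounded away from zero on $B$.

Conversely, suppose that uniformly asymptotically normal estimators as in (c) exist. Project them onto the interval $|\beta-\beta_0|\le H/\sqrt n$. For $\beta$ in this interval, $n$ times the risk of the projection is at most $\E\min(n(\hat\beta_n-\beta)^2,4H^2)$. This is at most $1/I^*(\beta_0)+o(1)$, uniformly over the interval and $\mathcal C_n$. If $\bar L_n/n$ did not tend to zero, this would contradict part (b) along a subsequence.
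\end{proof}

\end{document}
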